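# Copeland Beats Kemeny at Minimising the Rank Aggregation Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When votes are noisy reports of a true ranking, a voting rule can be judged by its error: the expected Kendall-tau distance between its output and the truth. De Weerdt, Gerding and Stein asked which common rule has the smallest error under Mallows' model, and saw in simulations that Copeland's rule often does better than Kemeny's. We answer their question for a wide range of high-noise elections, with complete votes or with candidates missing at random. We determine the smallest achievable error, including its leading constant, and prove that Copeland's rule attains it asymptotically. On complete votes, Borda's rule misses it by a factor of $\pi/3$. Given enough voters, Kemeny's rule has strictly larger error than Copeland's, and we determine the gap up to logarithmic factors. This holds even for complete votes, where Kemeny's rule is the maximum likelihood estimator. With short votes on $m$ candidates, its error can be $m^{1/6-o(1)}$ times that of Copeland's rule.

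**Keywords:** Social choice theory, rank aggregation, Mallows' model

## 1. INTRODUCTION

The standard statistical argument for a voting rule is due to Young [19]: if votes follow Mallows' model [14], then Kemeny's rule returns the most likely true ranking. With many candidates and noisy votes, however, even the most likely ranking is almost surely wrong. What matters then is how wrong it is.

De Weerdt, Gerding and Stein [8] therefore proposed to minimise the *error*, the expected Kendall-tau distance to the truth, and asked which of the usual rules does this best. In their simulations Copeland's rule, which just counts pairwise majority wins, often beat Kemeny's rule and sometimes matched the best possible rule. The effect was strongest when many candidates were missing. To our knowledge it has not been explained. The known guarantees concern exact recovery, where the two rules need the same order of votes [6], or bound displacements only up to unspecified factors [4, 10].

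We prove that the effect is real and measure it. Consider $m$ candidates and $n$ votes, let $\beta$ be the Mallows parameter, and let each candidate appear in a vote with probability $r$. Suppose that each pair is compared at least polylogarithmically often, that $\beta^2n\le1/\mathrm{polylog}\,m$, and that $\beta\ge1/(m\ln m)$. We show the following.

(i) The smallest error of any rule is $(1+o(1))\sqrt{3/\pi}\;m/(\beta\sqrt{rn})$. Copeland's rule attains it asymptotically, although it uses neither $\beta$ nor $r$ (Theorem 1).

(ii) If also $\beta rn\ge\mathrm{polylog}\,m$, then Kemeny's rule is strictly worse than Copeland's. Up to logarithmic factors the relative gap is $\min\{\xi,\xi^2\}$, where $\xi=(\beta^2n/r)^{1/6}$. It grows as candidates go missing and can reach $m^{1/6-o(1)}$ (Theorem 2).

(iii) For complete votes, Copeland's rule beats the maximum likelihood estimator even when $\beta$ and $n$ are suitable constants and $m$ is arbitrarily large (Theorem 3).

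(iv) For complete votes with $\beta m\ge\ln^2m$, the error of Borda's rule is $\pi/3+o(1)$ times the optimum (Theorem 4).

The explanation is as follows. Each candidate has about $w=1/(\beta r\sqrt n)$ close majority contests, and each contest carries some noise of its own. Copeland's rule averages this noise, which moves a candidate by about $w^{1/2}$ places. Kemeny's rule optimises over it, which moves a candidate by about $w^{2/3}$ places.

Section 2 gives the model. Section 3 expresses the error of any rule through its distance to one reference ranking. Section 4 applies this to the three rules. Section 5 reviews earlier work, and Section 6 lists what remains open.

## 2. MODEL

The candidates are $1,\dots,m$, and $K(\sigma,\rho)$ counts the pairs that two rankings order differently. Let $\frac12<p<1$, $0\le q<1$, $\beta=\ln\frac p{1-p}$ and $r=1-q$. Each of $n$ voters independently draws a complete ranking $\sigma$ with probability proportional to $e^{-\beta K(\sigma,\text{truth})}$. Each candidate is then deleted from it independently with probability $q$.

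This is how the synthetic votes in [8] are generated. For $q=0$, Kemeny's rule is the maximum likelihood estimator. For $q>0$ it need not be: the likelihood in [8, Theorem 1] corresponds to deleting candidates before the noise is applied.

The *margin* $M_{ij}$ is the number of votes ranking $i$ above $j$ minus the number ranking $j$ above $i$. Put
$$c_i=\frac{m+1}2+\frac12\sum_{k\ne i}\operatorname{sgn}M_{ki},\qquad A(\rho)=\sum_{i\succ_\rho j}M_{ij}.$$
Copeland's rule (Cop) sorts by increasing $c_i$. Kemeny's rule (Kem) maximises $A$. On complete votes, Borda's rule sorts by the sum of positions. All our results hold for any tie-breaking.

The error $\operatorname{err}(f)$ of a possibly randomised rule $f$ is the expected distance between its output and a uniformly random truth. Its minimum over all rules, $\mathrm{OPT}$, is attained by the rule called Optimal in [8]. Randomly relabelling the candidates before applying a rule, and undoing this afterwards, makes the rule neutral and preserves its error. For the three rules above it changes only the tie-breaking. So we assume that rules are neutral and that the truth is $\mathrm{id}=(1\succ\dots\succ m)$.

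**Parameters.** Let $\Lambda=\ln m$ and let $C$ be a sufficiently large absolute constant. Except in Theorem 3, we let $m\to\infty$ and assume
$$\beta\ge\frac1{m\Lambda},\qquad r^2n\ge\Lambda^C,\qquad\beta^2n\le\Lambda^{-C}.\tag{H1}$$
This includes the scaling $\beta=\Theta(1/m)$ of the normalised Mallows model [3]. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\Lambda$ whose exponents do not depend on $C$. We write
$$N=r^2n,\qquad w=\frac1{\beta\sqrt N},\qquad W=\lceil\Lambda^2w\rceil,\qquad L=w\sqrt r=\frac1{\beta\sqrt{rn}},$$
$$\delta=\sqrt w+LN^{-1/4},\qquad\kappa=\frac{\beta N}3=\frac{\sqrt N}{3w},\qquad h=\frac r\kappa=\frac{3L}{\sqrt{rn}}.$$
Here $L$ will be the unavoidable uncertainty in a candidate's position, and $\delta$ the precision of our approximations. By (H1),
$$n\le m^2,\quad L\ge rw\ge\Lambda^{C/2},\quad\delta/L\le2\Lambda^{-C/4},\quad\beta W=\tilde O(N^{-1/2}),\quad W=\tilde O(m/\sqrt N).$$

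A quantity is *negligible* if it is $m^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. We intersect polynomially many such events freely and omit negligible terms from expectations. By Bernstein's inequality, a sum of independent variables bounded by $a$, with total variance at most $v$, is w.o.p. within $O(\Lambda\sqrt v+\Lambda^2a)$ of its mean.

**A single vote.** We generate $\sigma$ by sorting the coordinates of $x\in[0,1]^m$ in increasing order, where $x$ has density proportional to $e^{-\beta\operatorname{inv}(x)}$ and inv counts inversions. Let $\varepsilon_i\in\{0,1\}$ indicate that $i$ is kept, and let $s_{ij}=\operatorname{sgn}(x_j-x_i)$. We write $\sum_v$ for the sum of a one-vote quantity over all votes, so $M_{ij}=\sum_v\varepsilon_i\varepsilon_js_{ij}$.

Mallows' formula for pairwise probabilities [14] states that
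$$\mu(d):=\mathbb E s_{i,i+d}=\gamma(d+1)-\gamma(d),\qquad\gamma(t)=t\coth(\beta t/2).$$
Since $\gamma$ is convex and increasing, $\mu$ is positive and increasing. Also $\mu(d)=\beta d/3+O(\beta+\beta^3d^3)$ for $\beta d\le1$. Hence
$$\mathbb EM_{ij}=\kappa(j-i)+O(\kappa+\kappa\beta W|j-i|)\quad\text{if }|j-i|\le4W,\tag{1}$$
$$M_{ij}\ge\sqrt N\ \text{ w.o.p.}\quad\text{if }j-i\ge W.\tag{2}$$
For (2), the mean is $\Omega(\Lambda^2\sqrt N)$ and the deviation is $O(\Lambda\sqrt N)$.

After a change of scale, nearby candidates have almost independent positions.

**LEMMA 1.** *For every interval $I$ of candidates there is an increasing bijection $\Psi_I:[0,1]\to[-1,1]$, depending only on $(x_k)_{k\notin I}$, with the following property. Put $V_i^I=\Psi_I(x_i)$. For every $S\subseteq I$, the conditional density of $(V^I_i)_{i\in S}$ given $(x_k)_{k\notin S}$ is within a factor $e^{\beta|S||I|}$ of the uniform density.*

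PROOF. Given the coordinates outside $I$, the density of $x_I$ is proportional to $e^{-\beta\operatorname{inv}(x_I)}\prod_{i\in I}\psi(x_i)$, where
$$\psi(t)=\exp\big(-\beta\,|\{k<\min I:x_k>t\}|-\beta\,|\{k>\max I:x_k<t\}|\big).$$
Choose $\Psi_I$ with derivative proportional to $\psi$. Then $V^I$ has density proportional to $e^{-\beta\operatorname{inv}(V^I)}$. Changing the coordinates in $S$ changes the number of inversions by at most $|S||I|$. □

Let $|I|\le4W$, let $i,j,k\in I$ be distinct, and let $\emptyset\ne J\subseteq I\setminus\{i\}$. Applying Lemma 1 with $|S|\le3$ gives
$$\mathbb E[V_i^I\mid(x_l)_{l\ne i}]=O(\beta W),\qquad\mathbb E(V^I_i)^2,\ \ \mathbb Es_{ji}V_i^I,\ \ \mathbb Es_{ji}s_{ki}=\tfrac13+O(\beta W),\tag{3}$$
$$\mathbb E\Big(\frac1{|J|}\sum_{l\in J}s_{li}-V_i^I\Big)^2=O\Big(\frac1{|J|}+\beta W\Big).\tag{4}$$
For (4), note that the terms $s_{li}-V_i^I$ are orthogonal under the uniform density.

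## 3. THE ERROR OF AN ARBITRARY RULE

### 3.1 A Reference Ranking

Let $I(i)=\{k:|k-i|\le W\}$ and $V_i=V_i^{I(i)}$. Note that $V_i$ does not depend on $x_j$ if $0<|i-j|\le W$. Define the *score* of candidate $i$ by
$$y_i=i+z_i,\qquad z_i=h\sum_v(\varepsilon_iV_i-\mathbb E\varepsilon_iV_i).$$
Let $\tau$ rank the candidates by increasing score. This ranking depends on the truth and is used only in the analysis. Let $\operatorname{Inv}(\rho)$ be the set of pairs on which $\rho$ and $\tau$ differ.

**LEMMA 2.** *(a) W.o.p. every $z_i$ is $O(\Lambda L)$, and every interval of length one contains $O(\Lambda^2)$ scores.*

*(b) If $0<|i-j|\le W$ and $t>0$, then up to negligible terms*
$$\Pr(|y_i-y_j|\le t)=O(t/L),\qquad\Pr\big(|y_i-y_j|\le t,\ |M_{ij}|\le\Lambda^{-2}\sqrt N\big)=O\big(\Lambda^{-2}\min\{1,t/L\}\big).$$

PROOF. The bound on $z_i$ is Bernstein's inequality. We use the fact that a sum of $k$ independent variables with densities $O(1)$ has density $O(k^{-1/2})$ [15, Theorem 1.2].

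Condition on the deletions. W.o.p. every candidate is in at least $rn/2$ votes. Condition also on the coordinates $x_k$, $k\ne j$, of all votes. This fixes $y_k$ for $0<|k-j|\le W$, and by Lemma 1 it leaves $y_j$ with density $O(1/(h\sqrt{rn}))=O(1/L)$. This gives the first bound in (b).

W.o.p. only the candidates within $O(\Lambda L)$ of a given unit interval can have their score in it, and they are within $W$ of each other. Reveal their scores one at a time. Each lands in the interval with conditional probability $O(1/L)$. The count is thus dominated by a binomial variable with mean $O(\Lambda)$, which proves (a).

For the last bound, condition additionally on $s_{ij}$ in every vote, which fixes $M_{ij}$. W.o.p. at least $rn/4$ votes have $\varepsilon_j=1$ and $|V_i^{I(j)}|\le\frac12$. In these votes $V_j$ still has density $O(1)$, so $y_j$ still has density $O(1/L)$. Finally, $\Pr(|M_{ij}|\le\Lambda^{-2}\sqrt N)=O(\Lambda^{-2})$ by the Berry–Esseen theorem. □

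### 3.2 From Likelihood Ratios to Error

For $i<j$, imagine an observer who knows that the truth is either id or id with $i$ and $j$ exchanged. For every vote, the observer sees $\varepsilon$ and the complete ranking, except that $i$ is removed if $\varepsilon_i=0$ and $j$ is removed if $\varepsilon_j=0$. These data determine the actual votes. Let $P$ and $P'$ be their laws under the two hypotheses, and let $\Delta_{ij}=\ln(dP/dP')$.

A ranking *contradicts* $\Delta_{ij}$ if it has $j\succ i$ while $\Delta_{ij}>0$, or $i\succ j$ while $\Delta_{ij}<0$. Put
$$B=\sum_{i<j}\big(\Pr(\Delta_{ij}<0)+\tfrac12\Pr(\Delta_{ij}=0)\big).$$

**LEMMA 3.** *If a rule $f$ has output $\rho$, then*
$$\operatorname{err}(f)=B+\sum_{i<j}\mathbb E\big[\tanh(|\Delta_{ij}|/2)\,\mathbf 1\{\rho\text{ contradicts }\Delta_{ij}\}\big].$$
*In particular, $\mathrm{OPT}\ge B$.*

PROOF. Exchanging the labels $i,j$ exchanges $P$ and $P'$ and negates $\Delta_{ij}$. Let $\chi$ be the probability of a contradiction given the observer's data. By neutrality,
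$$P(j\succ_\rho i)=\tfrac12\big(P(j\succ_\rho i)+P'(i\succ_\rho j)\big)=\tfrac12\int\min(dP,dP')+\tfrac12\int\chi\,|dP-dP'|.$$
The first term is the summand of $B$. In the second, $|dP-dP'|=\tanh(|\Delta_{ij}|/2)(dP+dP')$, and $P$ and $P'$ contribute equally. □

The next lemma shows that the observers for all pairs essentially follow $\tau$.

**LEMMA 4.** *There is $\zeta=\tilde O(\delta/L)$ such that w.o.p., for all $i<j$ and $d=j-i$,*
$$\Big|\Delta_{ij}-\frac{d\,(y_j-y_i)}{3L^2}\Big|\le\frac\zeta2\ \text{ if }d\le\Lambda^2L,\qquad\Delta_{ij}>1\ \text{ if }d>\Lambda^2L.$$

PROOF. For $d>W$ we have $P(\Delta_{ij}\le1)\le P(M_{ij}\le0)+eP'(M_{ij}>0)$, which is negligible by (2).

Let $d\le W$ and $\eta=(1/d+\beta W)^{1/2}$. Consider one vote, and let $\mathcal F$ be the observer's data for it. The log-likelihood ratio of its complete ranking is
$$\ell=\beta(s_{ij}+T_j-T_i),\qquad T_a=\sum_{i<k<j}s_{ka}.$$
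The vote contributes $\Delta=-\ln\mathbb E[e^{-\ell}\mid\mathcal F]$ to $\Delta_{ij}$. As $|\ell|\le2\beta d$, we have $|\Delta|\le2\beta d$ and $\Delta=\mathbb E[\ell\mid\mathcal F]+O(\beta^2d^2)$.

Fix $\varepsilon$ and $a\in\{i,j\}$. By (4), $\|T_a-dV_a\|_2=O(d\eta)$. If $\varepsilon_a=1$, then $\mathcal F$ determines $T_a$. If $\varepsilon_a=0$, then $\mathcal F$ is determined by $(x_k)_{k\ne a}$, so $\mathbb E[V_a\mid\mathcal F]=O(\beta W)$ by (3). In both cases $\|\mathbb E[T_a\mid\mathcal F]-d\varepsilon_aV_a\|_2=O(d\eta)$. Moreover, if $\varepsilon_i=\varepsilon_j=0$ then $\Delta=0$ by symmetry. Averaging over $\varepsilon$ gives
$$\|\Delta-\beta d(\varepsilon_jV_j-\varepsilon_iV_i)\|_2=O(\beta d\eta\sqrt r).\tag{5}$$

By (3) and (5), $\mathbb E\Delta^2=\beta^2d^2r(\frac23+O(\eta))$. Expanding the identity $\mathbb Ee^{-\Delta}=1$ gives $\mathbb E\Delta=(\frac12+O(\beta d))\mathbb E\Delta^2$. So $\mathbb E\Delta_{ij}=(1+O(\eta))d^2/(3L^2)$.

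Now apply Bernstein's inequality to the differences in (5). Since $\beta d/h=d/(3L^2)$ and $\eta\sqrt{rn}\ge1$, w.o.p.
$$\Delta_{ij}=\frac{d\,(y_j-y_i)}{3L^2}+\tilde O\Big(\frac{\eta d(d+L)}{L^2}\Big).$$
For $d\le\Lambda^2L$ the remainder is $\tilde O(L^{-1/2}+N^{-1/4})=\tilde O(\delta/L)$. For larger $d$, Lemma 2 gives $y_j-y_i\ge d/2$, and $\eta=\tilde O(\Lambda^{-C/4})$. Hence $\Delta_{ij}=\Omega(\Lambda^4)$. □

**PROPOSITION 1.** *We have $B=(1+o(1))\sqrt{3/\pi}\,mL$. For every rule $f$ with output $\rho$ and every $t\in[\zeta,1]$,*
$$\operatorname{err}(f)-B\le\tilde O\Big(\frac{m\delta^2}L+\mathbb E\sum_{\{i,j\}\in\operatorname{Inv}(\rho)}\min\Big\{1,\frac{|y_i-y_j|}L\Big\}\Big),\tag{6}$$
$$\operatorname{err}(f)-B\ge\frac t3\big(\mathbb EK(\rho,\tau)-O(\Lambda mLt)\big).\tag{7}$$

PROOF. Work on the events of Lemmas 2(a) and 4. A pair with $|\Delta_{ij}|\le t$ has $d\le\Lambda^2L$ and $|y_j-y_i|=O(L^2t/d)$. By Lemma 2(b) this has probability $O(Lt/d)$. Therefore
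$$\mathbb E\,|\{i<j:|\Delta_{ij}|\le t\}|=O(\Lambda mLt).\tag{8}$$
If $|\Delta_{ij}|>\zeta$, then $\Delta_{ij}$ has the sign of $y_j-y_i$, so $\rho$ contradicts it exactly when $\{i,j\}\in\operatorname{Inv}(\rho)$. Now (7) follows from Lemma 3, (8) and $\tanh(t/2)\ge t/3$.

For (6), the pairs with $|\Delta_{ij}|\le\zeta$ contribute $O(\Lambda mL\zeta^2)$. Every other pair has $\tanh(|\Delta_{ij}|/2)\le\min\{1,\Lambda^2|y_j-y_i|/L\}$. This follows from Lemma 4 if $d\le\Lambda^2L$, and from $y_j-y_i\ge L$ otherwise.

Finally, (8) gives $B=\mathbb EK(\tau,\mathrm{id})+\tilde O(m\delta)$. For $d\le\Lambda^2L$, the difference $y_j-y_i$ has mean $d$ and, by (3), variance $6L^2(1+O(\beta W))$. By Berry–Esseen it is negative with probability $\Phi(-d/(\sqrt6L))+\tilde O(N^{-1/2})$, where $\Phi$ is the standard normal distribution function. Larger $d$ contribute negligibly. Summing over the pairs and using $\int_0^\infty\Phi(-u)\,du=1/\sqrt{2\pi}$ gives the value of $B$. □

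## 4. COMPARING THE VOTING RULES

### 4.1 Copeland

Copeland's rule discards the sizes of all margins. Nevertheless, it recovers the scores.

**LEMMA 5.** *If $W<i\le m-W$, then $\mathbb E(c_i-y_i)^2=\tilde O(\delta^2)$. For all $i$ we have $\operatorname{Var}c_i=\tilde O(L^2)$, and $\mathbb Ec_{i+1}-\mathbb Ec_i\ge\frac13$ if $i<m$.*

PROOF. *Means.* The quantity $g(d)=\mathbb E\operatorname{sgn}M_{i,i+d}$ depends only on $d$. It is nonnegative because $\mu(d)>0$, and by (2) it is negligibly close to 1 for $d\ge W$. So $\mathbb Ec_{i+1}-\mathbb Ec_i=\frac12(g(i)+g(m-i))\ge\frac13$. If $W<i\le m-W$, the terms with $|k-i|\le W$ cancel in $\mathbb Ec_i$, so $\mathbb Ec_i-i$ is negligible. By (2), only the terms with $k\in I(i)$ matter for variances.

*Covariances.* We compare with a Gaussian model. Let $Z\sim\mathcal N(0,3L^2)$. For $k\in I(i)\setminus\{i\}$, let $G_k$ be $\kappa(i-k+Z)$ plus an independent $\mathcal N(0,N(1-r/3))$ variable. The $G_k$ have variance $N$ and covariance $Nr/3$. With $\theta=N^{-1/2}+1/w$, we claim that for $k\ne l$
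$$\operatorname{Cov}(\operatorname{sgn}M_{ki},\operatorname{sgn}M_{li})=\operatorname{Cov}(\operatorname{sgn}G_k,\operatorname{sgn}G_l)+\tilde O(r\theta),\tag{9}$$
$$\operatorname{Cov}(\operatorname{sgn}M_{ki},y_i)=\operatorname{Cov}(\operatorname{sgn}G_k,Z)+\tilde O(rw\theta).\tag{10}$$

Write $\iota=\sqrt{-1}$. Every integer $M$ satisfies
$$\operatorname{sgn}M=\frac1{2\pi\iota}\int_{-\pi}^\pi(e^{\iota tM}-1)\cot\tfrac t2\,dt.$$
Let $X_k=\varepsilon_k\varepsilon_is_{ki}$. Let $\varphi_1(t,u)$ be the characteristic function of $(X_k,X_l)$, let $\varphi_0(t,u)=\varphi_1(t,0)\varphi_1(0,u)$, and let $\varphi_\alpha=(1-\alpha)\varphi_0+\alpha\varphi_1$. The left side of (9) equals
$$\frac1{4\pi^2}\int_0^1\!\!\iint_{[-\pi,\pi]^2}H\,\varphi_\alpha^{\,n-1}\,dt\,du\,d\alpha,\qquad H=-n(\varphi_1-\varphi_0)\cot\tfrac t2\cot\tfrac u2.$$
Since $e^{\iota tX}=1+\iota X\sin t+X^2(\cos t-1)$ for $X\in\{0,\pm1\}$, (3) gives
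$$\varphi_1-\varphi_0=-\tfrac13r^3tu\,\big(1+O(\beta W+|t|+|u|)\big).$$
In particular $H=O(Nr)$ everywhere.

Condition on $\varepsilon$ and on all coordinates except $x_k$, which fixes $X_l$. With probability $\Omega(r^2)$ we have $\varepsilon_i=\varepsilon_k=1$ and $|V_i|\le\frac12$, and then $X_k$ takes each value $\pm1$ with conditional probability at least $\frac15$. The same holds with $k$ and $l$ exchanged. Hence
$$|\varphi_\alpha|\le1-\Omega\big(r^2(\sin^2t+\sin^2u)\big).$$
So the integrand is negligible unless $|\sin t|,|\sin u|\le\Lambda/\sqrt N$. Modulo $2\pi$, this leaves four squares of area $\tilde O(1/N)$. On the three squares away from the origin one cotangent is $\tilde O(N^{-1/2})$, so they contribute $\tilde O(r\theta)$.

On the square at the origin, $H=\frac43Nr(1+\tilde O(\theta))$. A second-order expansion using (1) and (3) gives
$$n(\varphi_\alpha-1)=\iota\kappa\big((i-k)t+(i-l)u\big)-\tfrac N2(t^2+u^2)-\tfrac{\alpha Nr}3tu+\tilde O(\theta).$$
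The right side is $\tilde O(1)$. Thus $\varphi_\alpha^{n-1}$ is within $\tilde O(\theta)$ of the characteristic function of a Gaussian pair with the marginals of $(G_k,G_l)$ and covariance $\alpha Nr/3$. Let $p_\alpha$ be the density of this pair. By Fourier inversion, the left side of (9) is
$$\tfrac43Nr\int_0^1p_\alpha(0,0)\,d\alpha+\tilde O(r\theta).$$
For a Gaussian pair, the derivative of the expected product of signs with respect to the covariance is four times the density at the origin. This proves (9). It also shows that both covariances are $O(r)$, so $\operatorname{Var}c_i=O(W+rW^2)=\tilde O(L^2)$.

Similarly, the left side of (10) equals
$$\frac{nh}{2\pi\iota}\int_{-\pi}^\pi\cot\tfrac t2\ \operatorname{Cov}(e^{\iota tX_k},\varepsilon_iV_i)\ \varphi_1(t,0)^{n-1}\,dt.$$
By (3), the covariance inside is $\frac13\iota r^2t\,(1+O(\beta W+|t|))$. The same estimates give $(2r/\beta)p(0)+\tilde O(rw\theta)$, where $p(\cdot)$ is the density of $G_k$. Since $\operatorname{Cov}(G_k,Z)=r/\beta$, Gaussian integration by parts gives (10).

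*Conclusion.* Let $W<i\le m-W$. By (9), (10) and $\operatorname{Var}y_i=3L^2(1+O(\beta W))$,
$$\operatorname{Var}(c_i-y_i)=\operatorname{Var}\Big(\tfrac12\sum_k\operatorname{sgn}G_k-Z\Big)+\tilde O(w+L^2\theta),$$
and $w+L^2\theta=O(\delta^2)$. Given $Z$, the sum $\frac12\sum_k\operatorname{sgn}G_k$ has variance $O(W)$ and mean
$$\sum_{0<|d|\le W}\Gamma(d+Z),\qquad\Gamma(t)=\Phi\Big(\frac t{3w\sqrt{1-r/3}}\Big)-\frac12.$$
The function $\Gamma$ is odd, increasing and bounded, so this mean is $\int_{W-Z}^{W+Z}\Gamma+O(1)$. W.o.p. $|Z|\le W/2$, and then the mean is $Z+O(1)$. The Gaussian variance is therefore $O(W)$. □

**THEOREM 1.** *Under (H1),*
$$\mathrm{OPT}=(1+o(1))\sqrt{\frac3\pi}\,\frac m{\beta\sqrt{rn}},\qquad\frac{\operatorname{err}(\mathrm{Cop})}{\mathrm{OPT}}\le1+\tilde O\Big(\beta\sqrt n+\frac1{r\sqrt n}\Big)=1+o(1).$$

PROOF. We bound the sum in (6) for the Copeland ranking $\rho$. Put $e_i=|c_i-y_i|$. A pair in $\operatorname{Inv}(\rho)$ has $|y_i-y_j|\le2\max\{e_i,e_j\}$. If both its candidates lie in $(W,m-W]$, charge it to the one with the larger $e_i$. By Lemma 2(a), candidate $i$ is charged for $\tilde O(e_i+1)$ pairs, each of weight at most $2e_i/L$. By Lemma 5 the expected total is $\tilde O(m\delta^2/L)$.

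The remaining pairs contain one of the $2W$ outer candidates. By Lemma 5 and Chebyshev's inequality, $\rho$ misorders a pair at true distance $d$ with probability $\tilde O(\min\{1,L^2/d^2\})$. So in expectation each candidate is in $\tilde O(L)$ pairs misordered by $\rho$. The same holds for $\tau$ by Lemma 2(a). The remaining pairs thus contribute $\tilde O(WL)=\tilde O(mL/\sqrt N)=\tilde O(m\delta^2/L)$. Hence
$$B\le\mathrm{OPT}\le\operatorname{err}(\mathrm{Cop})\le B+\tilde O(m\delta^2/L).\tag{11}$$
The theorem follows from the value of $B$ and $\delta^2/L^2\le2\beta\sqrt n+2/(r\sqrt n)$. □

### 4.2 Kemeny

In this subsection we also assume
$$\beta rn\ge\Lambda^C.\tag{H2}$$
Equivalently, $\sqrt N\ge\Lambda^Crw$. It follows that $\delta\le2\sqrt w$. Put $b=w^{2/3}$, so that $\sqrt{Nb}=3\kappa b^2$ and $b/\delta\ge\frac12\Lambda^{C/12}$.

The part of a margin that the scores do not explain is the *residual*
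$$R_{ij}=M_{ij}-\mathbb EM_{ij}-\kappa(z_j-z_i).$$
By (1), Lemma 2(a) and $\beta WL=\tilde O(\delta)$, w.o.p.
$$M_{ij}=(1+o(1))\kappa(y_j-y_i)+R_{ij}+\tilde O(\kappa\delta)\quad\text{if }|i-j|\le4W.\tag{12}$$

We first show that fitting the residuals increases $A$ considerably. We then show that no ranking close to $\tau$ achieves such an increase. So Kemeny's ranking is far from $\tau$, which by (7) is costly.

**LEMMA 6.** $\mathbb E[\max_\rho A(\rho)-A(\tau)]=\Omega(\Lambda^{-5}\kappa mb^2)$.

PROOF. Let $a=b/\Lambda^4$. Cut the real line into intervals of length $a$, with a uniformly random offset. The candidates with scores in one interval form a *block*. Blocks are contiguous in $\tau$, so they can be reordered separately. We compare the best order inside each block with the order $\tau$.

*The best order.* Any set $S$ has an order with
$$A=\Omega\Big(|S|^{-1/2}\sum_{i,j\in S}|M_{ij}|\Big).\tag{13}$$
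To see this, split $S$ into $S_1,S_2$ so that at least half of the total absolute margin crosses the cut. For a uniformly random $Y\subseteq S_2$ and $i\in S_1$, the Khintchine and Cauchy–Schwarz inequalities give
$$\mathbb E\Big|\sum_{j\in Y}M_{ij}\Big|=\Omega\Big(|S|^{-1/2}\sum_{j\in S_2}|M_{ij}|\Big).$$
Sum over $i$, fix a good $Y$, and let $X\subseteq S_1$ consist of those $i$ whose sum has the dominant sign. Then $|\sum_{X\times Y}M_{ij}|$ has the size required in (13). Place $X$ and $Y$ in the favourable order. All other contributions can be made nonnegative, by placing the rest of $S$ first or last and reversing each of the three parts if necessary.

By Lemma 2(a), w.o.p. there are $O(m/a)$ blocks, each of size $O(\Lambda^2a)$. By convexity, $\Omega(ma)$ pairs share a block. All of them have $|i-j|\le d_0$, where $d_0=a+O(\Lambda L)\le W$. By Lemma 2(b), the expected number of them with $|M_{ij}|\le\Lambda^{-2}\sqrt N$ is
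$$O(md_0\Lambda^{-2}\min\{1,a/L\})=O(ma/\Lambda).$$
By (13), the best orders therefore have expected total value $\Omega(\Lambda^{-3}m\sqrt{Na})=\Omega(\Lambda^{-5}\kappa mb^2)$.

*The order $\tau$.* Averaged over the offset, its total value inside the blocks is w.o.p.
$$\sum_{0<j-i\le d_0}M_{ij}\,\phi(y_j-y_i),\qquad\phi(t)=\operatorname{sgn}(t)\max\{0,1-|t|/a\}.$$
Only $O(\Lambda^2ma)$ terms are nonzero. By (12), replacing $M_{ij}$ by $R_{ij}$ changes the sum by $O(\Lambda^2\kappa ma^2)=O(\Lambda^{-6}\kappa mb^2)$.

Fix a pair. Write $z_j-z_i=\sum_vD_v$ and $R_{ij}=\sum_vR_v$ as sums of centred one-vote terms. Then $|D_v|=O(h)$ and $\mathbb E|R_v|=O(r^2)$. By (3) and $\kappa h=r$,
$$\mathbb ER_vD_v=hr^2\big(\tfrac23+O(\beta W)\big)-\kappa h^2r\big(\tfrac23+O(\beta W)\big)=O(hr^2\beta W).$$
We have $\mathbb E[R_{ij}\phi(y_j-y_i)]=n\,\mathbb E[R_1F(D_1)]$, where $F(t)=\mathbb E\phi(t+j-i+\sum_{v\ge2}D_v)$.

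Next we show that $F$ is essentially smooth. Given the other coordinates, $V_j$ has density at least $\frac14$ on $[-1,1]$. So we may generate it by first tossing a fair coin, and drawing it uniformly on heads. Given the coins and the deletions, w.o.p. $\sum_{v\ge2}D_v$ then contains two independent summands that are each $h$ times a sum of $\lfloor rn/8\rfloor$ uniform variables. Each summand has a unimodal density bounded by $O(1/L)$, whose derivative thus has $L^1$ norm $O(1/L)$. Since $|\phi|\le1$, the function $F$ is negligibly close to one whose first and second derivatives are $O(1/L)$ and $O(1/L^2)$.

Taylor's theorem now gives
$$|\mathbb ER_{ij}\phi(y_j-y_i)|=O\Big(\frac{nhr^2\beta W}L+\frac{nr^2h^2}{L^2}\Big)=\tilde O(\sqrt r).$$
The sum over the pairs is $\tilde O(m(L+b)\sqrt r)$. Here $L\sqrt r=rw$ and $b\sqrt r\le\sqrt{brw}\le rw\sqrt b$. By (H2), the sum is $\tilde O(\Lambda^{-C}\kappa mb^2)$. So the order $\tau$ has expected total value $O(\Lambda^{-6}\kappa mb^2)$ inside the blocks, and the lemma follows. □

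Partition the true ranking into consecutive *cells* of between $W$ and $2W$ candidates.

**LEMMA 7.** *W.o.p., for every union $I$ of two adjacent cells and all disjoint $X,Y\subseteq I$,*
$$-\sum_{i\in X,\,j\in Y}R_{ij}\le O(\kappa)\big(\Lambda^{10}b|X||Y|+\Lambda^{-8}b^2(|X|+|Y|)\big).$$

PROOF. It suffices to treat $1\le|X|,|Y|\le b$. Indeed, when larger sets are split into such pieces $X',Y'$, the sum of $|X'|+|Y'|$ over all pairs of pieces is $|X|+|Y|+O(|X||Y|/b)$.

Applying (4) twice with $J=(I\cap I(i))\setminus\{i\}$ gives $\mathbb E(V_i-V_i^I)^2=O(1/W+\beta W)$. By Bernstein's inequality, replacing $V_i$ by $V_i^I$ changes $z_i$ by $\tilde O(\delta)\le b$ w.o.p. So we may replace $\sum_{X\times Y}R_{ij}$ by $\sum_v(Q-\mathbb EQ)$, where
$$Q=\sum_{i\in X,\,j\in Y}\big(\varepsilon_i\varepsilon_js_{ij}-r\varepsilon_jV_j^I+r\varepsilon_iV_i^I\big).$$
If a vote contains $k$ members of $X\cup Y$, then $|Q|\le k^2+rbk$. Put
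$$\lambda=\Lambda^{10}/\sqrt{Nb},\qquad k_0=12rb+\Lambda^2,\qquad k_1=8rW.$$
Each of $\beta|I|k_1$, $\lambda k_1$ and $\lambda k_0^2$ is $\tilde O(rw/\sqrt N)$, which is $o(1)$ by (H2). W.o.p. no vote contains more than $k_1$ members of $I$. Thus we may replace each $Q$ by $Q'=Q\mathbf 1\{k\le k_1\}$, for all $X,Y$ simultaneously.

If the $V_i^I$ were independent and uniform, the terms of $Q$ would be orthogonal, each with second moment $O(r^2)$. Given $\varepsilon$, the variable $Q$ depends on only $k$ of the $V_i^I$. Lemma 1 therefore gives $\mathbb EQ'^2=O(r^2|X||Y|)$.

For $k\le k_0$ we have $\lambda|Q'|\le1$. For larger $k$ we have $\lambda|Q'|\le k/2$, while Chernoff's bound gives $\Pr(k\ge t)\le2^{-t}$ for $t\ge k_0$. So, up to negligible terms,
$$\mathbb Ee^{-\lambda Q'}\le1-\lambda\,\mathbb EQ+O(\lambda^2r^2|X||Y|).$$
By Markov's inequality, the bound
$$-\sum_v(Q'-\mathbb EQ)\le O(\lambda N|X||Y|)+\Lambda^2(|X|+|Y|)/\lambda$$
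fails with probability $O(e^{-\Lambda^2(|X|+|Y|)})$. At most $(2m)^t$ choices have $|X|+|Y|=t$, so a union bound applies. Finally, $\lambda N=3\Lambda^{10}\kappa b$ and $\Lambda^2/\lambda=3\Lambda^{-8}\kappa b^2$. □

**LEMMA 8.** *Let $U(\rho)=\sum_{\{i,j\}\in\operatorname{Inv}(\rho)}\min\{|y_i-y_j|,w\}$. W.o.p. every ranking $\rho$ satisfies*
$$A(\rho)-A(\tau)\le\kappa\big(-U(\rho)+O(\Lambda^{10}bK(\rho,\tau)+\Lambda^{-6}mb^2)\big).$$

PROOF. The left side is $-2\sum M_{ij}$, summed over the pairs with $i\succ_\tau j$ and $j\succ_\rho i$. If the cells of such a pair are neither equal nor adjacent, then $j-i>W$ by Lemma 2(a), and $M_{ij}\ge3\kappa w$ by (2). For the other pairs, (12) gives $M_{ij}\ge\frac12\kappa|y_j-y_i|+R_{ij}-\kappa b$. It remains to sum their residuals.

Write the positions in $\tau$ and in $\rho$ in binary. Group these pairs by the cell of $i$, the cell of $j$, the longest common prefix $u$ of their $\tau$-positions, and the longest common prefix $u'$ of their $\rho$-positions. Each group is a product $X\times Y$. Here $X$ consists of the candidates in the first cell with prefixes $u0$ and $u'1$, and $Y$ of those in the second cell with prefixes $u1$ and $u'0$. Every candidate occurs in $O(\Lambda^2)$ groups. So $\sum|X||Y|\le K(\rho,\tau)$ and $\sum(|X|+|Y|)=O(\Lambda^2m)$, and Lemma 7 gives the result. □

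**THEOREM 2.** *Assume (H1) and (H2), and let $\xi=(\beta^2n/r)^{1/6}$. For all large $m$, Kemeny's rule has strictly larger error than Copeland's, and*
$$\operatorname{err}(\mathrm{Kem})-\operatorname{err}(\mathrm{Cop})=\tilde\Theta\big(\min\{\xi,\xi^2\}\big)\cdot\mathrm{OPT}.$$

PROOF. Note that $\xi=b/L$. Let $\rho$ be the Kemeny ranking and $K=K(\rho,\tau)$. Lemmas 6 and 8 give $\mathbb EK=\Omega(\Lambda^{-15}mb)$. Apply (7) with $t=\min\{1,\Lambda^{-17}\xi\}$, which exceeds $\zeta$ because $b/\delta\ge\frac12\Lambda^{C/12}$. We obtain
$$\operatorname{err}(\mathrm{Kem})-B=\tilde\Omega(mb\min\{1,\xi\}).\tag{14}$$

Conversely, $A(\rho)\ge A(\tau)$, so w.o.p. $U(\rho)=O(\Lambda^{10}bK+mb^2)$. Let $a=\Lambda^{11}b\le w$. Only $O(\Lambda^2ma)$ pairs have scores within $a$ of each other, so $U(\rho)\ge a(K-O(\Lambda^2ma))$. Together these bounds give $K=\tilde O(mb)$ and $U(\rho)=\tilde O(mb^2)$. The sum in (6) is at most $\min\{K,U(\rho)/L\}$. Also
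$$\frac{mb\min\{1,\xi\}}{m\delta^2/L}=\frac{b\min\{L,b\}}{\delta^2}=\Omega(\Lambda^{C/12}).$$
So (6) shows that (14) is tight up to logarithmic factors, and (11) shows that $\operatorname{err}(\mathrm{Cop})-B$ is of smaller order. Finally, $mb\min\{1,\xi\}=mL\min\{\xi,\xi^2\}$. □

**EXAMPLE 1.** For complete votes with $\Lambda^C/\beta\le n\le1/(\beta^2\Lambda^C)$ and $\beta\ge1/m$,
$$\operatorname{err}(\mathrm{Cop})=\mathrm{OPT}+\tilde O(m),\qquad\operatorname{err}(\mathrm{Kem})=\mathrm{OPT}+\tilde\Theta\big(m(\beta^2n)^{-1/6}\big).$$
Both rules are optimal to first order, and Copeland's rule wins in the second-order term.

**EXAMPLE 2.** Let $\beta=1/m$, $n=\lfloor m^2\Lambda^{-C}\rfloor$ and $r=2\Lambda^{2C}/m$, so that a typical vote ranks polylogarithmically many candidates. Both assumptions hold. Copeland's error is $(1+o(1))\,\mathrm{OPT}$, whereas Kemeny's is $\tilde\Theta(m^{1/6})\,\mathrm{OPT}$.

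### 4.3 Fixed Noise

For complete votes, the conditions on $\beta$ and $n$ can be made independent of $m$. We use the displacement bound $\Pr(|\sigma(i)-i|\ge t)\le2e^{-\beta t}$ of Bhatnagar and Peled [2]. It implies that a vote inverts a pair at distance $d$ with probability at most $4e^{-\beta d/2}$.

**THEOREM 3.** *Let $q=0$ and $\Lambda_0=\ln(1/\beta)$. Suppose that $\beta$ is below a suitable absolute constant and $\Lambda_0^{C+1}/\beta\le n\le1/(\beta^2\Lambda_0^{C+1})$. Then, for every $m\ge1/\beta$,*
$$\operatorname{err}(\mathrm{Cop})\le\mathrm{OPT}+\Lambda_0^{O(1)}m,\qquad\operatorname{err}(\mathrm{Kem})\ge\operatorname{err}(\mathrm{Cop})+\Lambda_0^{-O(1)}(\beta^2n)^{-1/6}m.$$

PROOF. Let $m_0=\lceil\beta^{-7}\rceil$. For $m\le m_0$ this is Example 1. Otherwise, cut the true ranking into segments of between $m_0$ and $2m_0$ candidates. Each segment $S$ satisfies (H1) and (H2). Below, logarithmic factors and negligible terms refer to $m_0$.

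The restriction of a vote to $S$ follows Mallows' model. It is independent of the ranking with the labels in $S$ erased, because the number of inversions is a sum of one term for each. Hence the restriction to $S$ of the output of a neutral rule is itself a neutral randomised rule on the restricted votes. In particular $\mathrm{OPT}\ge\sum_SB_S$, where $B_S$ is the value of $B$ for $S$.

*Copeland.* The quantity $|c_i-i|$ is at most the number of inversions involving $i$ in all the votes. By Minkowski's inequality, its $L^4$ norm is $O(n/\beta)=O(\beta^{-3})$. So Copeland's rule misorders a pair at distance $d$ with probability $O(\min\{1,\beta^{-12}d^{-4}\})$.

The *core* of $S$ consists of its candidates at distance at least $\beta^{-2}$ from both its ends. Only $O(d+\beta^{-2})$ pairs at distance $d$ meet $S$ without lying in its core. In expectation, $O(\beta^{-6})$ such pairs are misordered in total by Copeland's rule. The same bound holds for the reference ranking $\tau_S$ of the segment, by Lemma 2(a).

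W.o.p. no vote inverts a core candidate with a candidate outside $S$. On the core, the values $c_i$ then equal those computed within $S$, up to a common shift. The charging argument of Theorem 1 and (6) now bound the error within $S$ by $B_S+\tilde O(m_0)$. Thus $\operatorname{err}(\mathrm{Cop})\le\sum_SB_S+\tilde O(m)$.

*Kemeny.* Let $Z$ count, over all votes, the inversions between different segments. Its expectation is $O(n/\beta^2)=O(\beta^{-4})$ per segment. Comparing the Kemeny ranking $\rho$ with the concatenation of the best orders of the segments gives
$$\sum_S\Big(\max_{\rho'\text{ on }S}A(\rho')-A(\rho|_S)\Big)\le2Z.$$
The gain in Lemma 6 is $\tilde\Omega(m_0)$ per segment, so this loss is of smaller order. Lemmas 6 and 8 therefore still give $\sum_S\mathbb EK(\rho|_S,\tau_S)=\Omega(\Lambda_0^{-15}mb)$. Summing (7) over the segments, as for (14), gives
$$\operatorname{err}(\mathrm{Kem})\ge\sum_SB_S+\tilde\Omega(mw^{1/3}).$$
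Since $w^{1/3}=(\beta^2n)^{-1/6}\ge\Lambda_0^{C/6}$, the last term dominates the $\tilde O(m)$ term for Copeland's rule. □

### 4.4 Borda

The first-order optimality in Theorem 1 is not shared by every reasonable rule.

**THEOREM 4.** *Assume (H1), $q=0$ and $\beta m\ge\Lambda^2$. Then $\operatorname{err}(\mathrm{Borda})=(\pi/3+o(1))\,\mathrm{OPT}$.*

PROOF. Generate $\sigma$ by repeated insertion [9]: candidate $k$ is placed above exactly $J_k$ of its predecessors, where the $J_k$ are independent and $\Pr(J_k=g)\propto e^{-\beta g}$ for $0\le g<k$. Call $i$ *central* if it is at distance at least $\Lambda^{3/2}/\beta$ from both ends. All but $o(m)$ candidates are central. For central $i$ we may drop the condition $g<k$ for all $k\ge i$ and continue inserting forever, as this changes $\sigma(i)$ with negligible probability.

While $g-1$ candidates are below $i$, the next one lands above $i$ with probability $e^{-\beta g}$. Therefore
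$$\sigma(i)-i=-J_i+\sum_{g>J_i}H_g,$$
where the $H_g$ are independent geometric variables with means $1/(e^{\beta g}-1)$. Given $\beta J_i=t>0$, the variable $\beta\sum H_g$ has mean tending to $-\ln(1-e^{-t})$ and variance tending to 0, locally uniformly in $t$. So $\beta(\sigma(i)-i)+\ln(e^{\beta J_i}-1)\to0$ in probability.

The scaled displacements of two central candidates thus converge to independent standard logistic variables, of variance $\pi^2/3$. By the displacement bound, their moments converge too. Moreover,
$$\mathbb E\sigma(i+1)-\mathbb E\sigma(i)=\tfrac12(\mu(i)+\mu(m-i)),$$
which is $1-o(1)$ for central $i$ and always at least $\frac13$.

By Berry–Esseen, Borda's rule misorders a central pair at distance $d$ with probability $\Phi(-d/(L\sqrt{2\pi^2/3}))+o(1)$. By Chebyshev's inequality, it misorders any pair with probability $O(L^2/d^2)$. Summing over the pairs gives $(1+o(1))\sqrt{\pi/3}\,mL$, and we compare this with Theorem 1. □

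## 5. RELATED WORK

The question and the empirical observation come from de Weerdt et al. [8]. Azari Soufiani et al. [1] give a general decision-theoretic framework and study Bayesian rules for choosing winners.

We do not use Theorem 3 of [8], which asserts that ordering two adjacent candidates by majority always lowers the error. That assertion fails on the profile of their Example 2 (twice $a\succ b\succ c$, twice $c\succ a\succ b$, once $b\succ c\succ a$). A majority prefers $c$ to $a$, but with $t=e^\beta$ the posterior odds for $a\succ c$ are $(t^3+t^2+1):(t^3+t+1)$.

For Mallows' model, Caragiannis et al. [6] show that a class of rules containing both Copeland's and Kemeny's recovers the truth from an optimal order of votes. Braverman and Mossel [4] bound the displacements under Borda's and Kemeny's rules. Fotakis et al. [10] do so for Copeland's rule when candidates are deleted before the noise is applied. These results neither identify the optimal error nor separate Copeland's rule from Kemeny's.

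For independent pairwise comparisons, Chen et al. [7] find minimax Kendall-tau rates in the Bradley–Terry–Luce model, up to constant factors at high noise. Kunisky et al. [13] analyse ranking by wins in a planted tournament. Shah et al. [16] give a stochastically transitive example on which the minimum feedback arc set performs badly. In our setting the comparisons within a vote are dependent, and this dependence determines the leading term of the error.

Several ideas in the proofs are classical. The scores are Hájek projections, Lemma 3 is a two-point testing argument, and (13) is a weighted form of Spencer's bound for tournaments [17]. The exponent $2/3$ comes from the balance between quadratic drift and random fluctuation familiar from cube-root asymptotics [12]. Logistic displacements are known in scaling limits of Mallows' model [18, 5]. The constants in Theorems 1 and 4 match the known efficiencies of the Hodges–Lehmann estimator [11] and of the sample mean under logistic noise.

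## 6. CONCLUSIONS

In high-noise Mallows elections, counting majority wins asymptotically minimises the rank aggregation error. Given enough voters, solving the Kemeny problem instead gives a strictly worse ranking in expectation. The loss is of second order for complete votes and can be a polynomial factor for short ones. This agrees with the pattern reported in [8], although our results are asymptotic and do not cover the small elections simulated there.

Three questions remain open. The first is how the two rules compare when $\beta^2n$ is a moderate constant, or when (H2) fails. The second is whether the logarithmic factors in Theorem 2 can be replaced by an exact constant. The third is which rule is best when the chance that a candidate is missing depends on its position.
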